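# A Short Proof of the Variational Maximum A Posteriori Theorem by Two Pointwise Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short proof of the theorem of Hua and Wu that underlies variational maximum a posteriori (MAP) estimation. Let $p$ be a bounded, continuous, positive density that vanishes at infinity, has a unique global maximum point, and has a logarithm integrable against the standard Gaussian. Among the Gaussians with covariance $\sigma^2 I$, choose one that minimizes the Kullback-Leibler (KL) divergence to $p$. The theorem says that its mean tends to the maximum point as $\sigma\to0$. We prove this, under the original hypotheses, by integrating two pointwise inequalities. The convergence proof needs no dominated convergence, no Gaussian tail probability, and no preliminary finiteness estimate. The same inequalities show that minimizers exist for $0<\sigma<1$, and they give the rate $O(\sigma)$ when $\log p$ obeys two-sided power bounds near its maximum.

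**Index Terms**—Maximum a posteriori estimation, Kullback-Leibler divergence, deterministic annealing, Gaussian smoothing.

## 1 Introduction

A Bayesian posterior density $p$ is often summarized by its MAP estimate $x^*=\arg\max_x p(x)$. Variational inference has a different target, namely a tractable distribution close to $p$ in KL divergence. Hua and Wu [1] connected the two. Under the hypotheses recalled in Section 3, they showed that the mean of the best Gaussian approximation with covariance $\sigma^2I$ converges to $x^*$ as $\sigma\to0$. This motivates using the variance as an annealing temperature.

Their proof rests on three lemmas. It rewrites the divergence as a Gaussian average of $\log p$, shows that the average is finite, and finds its pointwise limit by dominated convergence. It then proves that the optimal values converge, and passes from values to points by a concentration argument. The difficulty is that $\log p$ is unbounded and is controlled from below at infinity only through one integral.

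In this paper, we replace these steps by two elementary observations. First, if $\mu$ lies outside a ball, then so does at least one of $\mu+y$ and $\mu-y$. Second, the Gaussian density with mean $x^*$ and covariance $\sigma^2I$ exceeds $\sigma$ times the standard Gaussian density only at points close to $x^*$, when $\sigma$ is small. The first observation bounds the cost of every distant mean from below. The second bounds the cost of $x^*$ from above. Comparing the two bounds proves the theorem.

Section 2 reviews earlier work and credits the ideas we use. Section 3 states the theorem, and Section 4 adds a convergence rate under a local assumption. Section 5 compares the proof with the earlier arguments, and Section 6 concludes. The complete proof of the theorem is in Appendices 1 and 2.

## 2 Related Work

The relevant work falls into three groups: zero-variance limits in variational inference, minimizers of smoothed functions, and classical tools from probability and statistics.

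In the first group, the theorem itself is due to Hua and Wu [1, Theorem 1]. Theirs is the only earlier proof we know under exactly these hypotheses, and we keep their opening step of removing the Gaussian entropy from the divergence. Hammoud [2, Appendix A.2] identifies zero-variance limits of minimizers as MAP points, assuming that $|\log p|$ grows at most quadratically.

In the second group, it is classical that Gaussian averages recover a function at its continuity points under a Gaussian integrability condition [3]. Ermoliev, Norkin, and Wets [4] study the minimization of mollified functions through epi-convergence. Starnes, Dereventsov, and Webster [5, Section 3.3] treat Gaussian smoothing of convex functions with Lipschitz gradient. The closest recent argument is that of Jo [6, Section 4.1]. It localizes the smoothed minimizers at scale $\sigma$, assuming a global power lower bound, a local power profile, and polynomial growth. None of the results cited from [2], [5], [6] covers all the densities allowed in [1].

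In the third group, comparing an optimizer with a well-separated true optimum is the standard pattern of consistency proofs [7, Section 5.2], and both [1] and [6] follow it. Pairing $y$ with $-y$ at the cost of a factor of two is the symmetrization behind Lévy's inequalities [8, Chapter 2]. Separating points by the size of a likelihood ratio is a standard change-of-measure device in hypothesis testing; see, for example, [9].

We claim none of these devices as new. Our contribution is to show that the last two can replace all the limit estimates in the proof of the Hua-Wu theorem.

## 3 Kullback-Leibler Divergence between a Narrow Gaussian and a p.d.f.

For positive probability density functions (p.d.f.s) $g$ and $p$ on $\mathbb R^n$, write

$$KL(g\|p)=\int g(x)\log\frac{g(x)}{p(x)}\,dx\in[0,+\infty]. \tag{1}$$

All integrals are over $\mathbb R^n$, and $|\cdot|$ is the Euclidean norm. For $\mu\in\mathbb R^n$ and $\sigma>0$, let

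$$q_\sigma^\mu(x)=(2\pi\sigma^2)^{-n/2}\exp\Big(-\frac{|x-\mu|^2}{2\sigma^2}\Big),\qquad q=q_1^0 .$$

**Theorem 1.** *Let $p$ be a bounded, continuous, everywhere positive p.d.f. on $\mathbb R^n$ such that:*

- *$p$ attains its supremum at exactly one point $x^*$;*
- *$p(x)\to0$ as $|x|\to\infty$;*
- *$p$ satisfies*

$$\Big|\int e^{-|x|^2/2}\log p(x)\,dx\Big|<+\infty. \tag{2}$$

*Then, for each $0<\sigma<1$, the function $\mu\mapsto KL(q_\sigma^\mu\|p)$ attains a finite minimum, and every choice of minimizers $\mu_\sigma$ satisfies*

$$\lim_{\sigma\to0}\mu_\sigma=x^*. \tag{3}$$

**Proof.** See Appendix 2, which uses only the two lemmas and the notation of Appendix 1. □

The hypotheses and the conclusion (3) are those of [1]. The existence of minimizers is assumed there and proved here.

The proof works with $f=\log(p(x^*)/p)\ge0$. Up to a constant independent of $\mu$, the divergence is the average of $f$ under $q_\sigma^\mu$. For a mean at distance at least $\delta$ from $x^*$, this average is at least half the minimum of $f$ over $|x-x^*|\ge\delta$, whatever the variance. For the mean $x^*$, it is at most the maximum of $f$ on a shrinking ball, plus $\sigma\int fq$. So $x^*$ eventually does better than all the distant means at once.

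## 4 Rate of Convergence

If the shape of the peak is known, the same argument gives a rate.

**Corollary 1.** *In addition to the hypotheses of Theorem 1, suppose that there are $a,c,C,\rho>0$ with*

$$c|x-x^*|^a\le\log\frac{p(x^*)}{p(x)}\le C|x-x^*|^a\qquad\text{for }|x-x^*|\le\rho. \tag{4}$$

*Then $|\mu_\sigma-x^*|=O(\sigma)$ as $\sigma\to0$.*

**Proof.** See Appendix 3. □

Jo [6, Theorem 4.1] obtains this rate under global growth conditions, which are not needed here. Appendix 3 also reproves that result.

## 5 Comparison with Earlier Arguments

### 5.1 Steps of the Proofs

The table shows how each argument handles the four tasks in the convergence proof. Equation numbers in the second column refer to [1].

| Task | Hua and Wu [1] | Jo [6], with growth assumptions | This paper |
|---|---|---|---|
| Finiteness of the average | Separate estimate, (43)-(50) | Polynomial growth | No separate step |
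| Bound at $x^*$ | Split integral and dominated convergence, (51)-(61) | Split integral and Gaussian tail integrals | Integrate (9) |
| Bound away from $x^*$ | Second split and Gaussian concentration, (64)-(69) | Restriction to a ball and Chebyshev's inequality | Integrate (7) |
| Conclusion | Convergence of optimal values, (70)-(77) | Compare the two bounds | Compare the two bounds |

The customary way to bound the average at $x^*$ is to fix a ball and then prove that the integral outside it tends to zero. Citing the classical heat kernel result would only move that work elsewhere. Our Lemma 2 also distinguishes two kinds of points, but it separates them by the density ratio. The outer contribution is then at most $\sigma\int fq$ by definition, and the remaining points are located by the triangle inequality. No limit is taken under an integral sign.

### 5.2 Illustrative Densities

Two examples show why some natural shortcuts are unavailable.

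The density $p\propto\exp(-e^{|x|^2/4})$ satisfies the hypotheses of Theorem 1, with $f(x)=e^{|x|^2/4}-1$. It violates the growth conditions of [2] and [6]. Moreover, Jensen's inequality gives

$$\int fq_\sigma^\mu-f(\mu)\ge e^{|\mu|^2/4}\big(e^{n\sigma^2/4}-1\big),$$

which is unbounded in $\mu$. Thus one cannot appeal to uniform convergence on $\mathbb R^n$.

Nor is (2) preserved when $x^*$ is translated to the origin. Take $n=1$ and $p\propto e^{-h}$, where $h(x)=e^{x^2/2}/(1+(x-1)^2)$. The derivative $h'$ has the sign of $x^3-2x^2+2$, whose only real root is negative. The hypotheses of Theorem 1 hold with $x^*\neq0$, yet $\int e^{-x^2/2}h(\mu+x)\,dx=+\infty$ for every $\mu\ne0$. In particular, the majorant in [1, (59)] need not be integrable, although a narrower Gaussian weight repairs that step. Our proof uses only the unshifted integral (2).

## 6 Conclusion and Future Work

This paper has given an elementary proof of the zero-variance limit behind variational MAP estimation. Its contributions are:

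1. A proof of the Hua-Wu theorem, under its original hypotheses, from two pointwise inequalities.
2. From the same inequalities, the existence of minimizers for $0<\sigma<1$ and, under the local condition (4), the rate $O(\sigma)$.

Like the original theorem, these results concern global minimizers of the divergence. They do not answer the question, raised in [1], of when the annealed mean field iteration reaches the global optimum.

## Appendix 1: Lemmas for Theorem 1

Assume the hypotheses of Theorem 1, and define

$$f(x)=\log\frac{p(x^*)}{p(x)},\qquad F_\sigma(\mu)=\int fq_\sigma^\mu\in[0,+\infty],\qquad A=\int fq. \tag{5}$$

The function $f$ is continuous and nonnegative, vanishes only at $x^*$, and tends to $+\infty$ at infinity. Therefore

$$m(\delta)=\inf_{|x-x^*|\ge\delta}f(x)$$

is attained and positive for each $\delta>0$. Condition (2) says that $A<+\infty$. Finally,

$$KL(q_\sigma^\mu\|p)=F_\sigma(\mu)+\int q_\sigma^0\log q_\sigma^0-\log p(x^*). \tag{6}$$

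The last two terms are finite and independent of $\mu$, so the divergence and $F_\sigma$ have the same minimizers.

**Lemma 1.** *If $|\mu-x^*|\ge\delta>0$, then $F_\sigma(\mu)\ge m(\delta)/2$ for every $\sigma>0$.*

**Proof.** For any $y$, the points $\mu+y$ and $\mu-y$ cannot both lie in the open ball of radius $\delta$ about $x^*$, because their midpoint does not. Since $f\ge0$,

$$f(\mu+y)+f(\mu-y)\ge m(\delta). \tag{7}$$

Integrate against the even density $q_\sigma^0(y)$. Each term on the left gives $F_\sigma(\mu)$. □

**Lemma 2.** *For $0<\sigma<1$, put*

$$L_\sigma=\sqrt{2(n+1)\log(1/\sigma)},\qquad r_\sigma=\frac{\sigma(|x^*|+L_\sigma)}{1-\sigma},\qquad M_\sigma=\max_{|x-x^*|\le r_\sigma}f(x).$$

*Then $F_\sigma(x^*)\le M_\sigma+\sigma A$.*

**Proof.** Suppose $q_\sigma^{x^*}(x)>\sigma q(x)$. Taking logarithms gives $|x-x^*|^2<\sigma^2(|x|^2+L_\sigma^2)$, so

$$|x-x^*|\le\sigma(|x|+L_\sigma)\le\sigma|x-x^*|+\sigma(|x^*|+L_\sigma). \tag{8}$$

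Hence $|x-x^*|\le r_\sigma$. Thus every $x$ satisfies $f(x)\le M_\sigma$ or $q_\sigma^{x^*}(x)\le\sigma q(x)$, and in either case

$$f(x)\,q_\sigma^{x^*}(x)\le M_\sigma\, q_\sigma^{x^*}(x)+\sigma f(x)\,q(x). \tag{9}$$

Integrate over $x$. □

## Appendix 2: Proof of Theorem 1

**Proof.** *Convergence.* As $\sigma\to0$ we have $r_\sigma\to0$, so $M_\sigma\to f(x^*)=0$. Fix $\delta>0$. By minimality and Lemma 2, for all sufficiently small $\sigma$,

$$F_\sigma(\mu_\sigma)\le F_\sigma(x^*)\le M_\sigma+\sigma A<\tfrac12\,m(\delta). \tag{10}$$

Lemma 1 then gives $|\mu_\sigma-x^*|<\delta$. This proves (3), which is the theorem as stated in [1].

*Existence.* Fix $0<\sigma<1$. The function $F_\sigma$ is lower semicontinuous by Fatou's lemma and finite at $x^*$ by Lemma 2. It tends to $+\infty$ at infinity by Lemma 1, since $m(\delta)\to+\infty$ as $\delta\to\infty$. It therefore attains a finite minimum. □

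## Appendix 3: Proof of Corollary 1

**Proof.** In the proof of Lemma 2, replace the threshold $\sigma q$ by $\sigma^aq$. This changes $n+1$ to $n+a$ in $L_\sigma$, and the radius $r_\sigma$ still tends to zero. Once $r_\sigma\le\rho$, the upper bound in (4) gives, for every $x$,

$$f(x)\,q_\sigma^{x^*}(x)\le C|x-x^*|^a\,q_\sigma^{x^*}(x)+\sigma^af(x)\,q(x).$$

Integrating yields $F_\sigma(x^*)\le K\sigma^a$, where $K=C\int|z|^aq(z)\,dz+A$.

Let $\delta=|\mu_\sigma-x^*|$, which we may assume is positive. The lower bound in (4), Lemma 1, and minimality give

$$\min\{c\delta^a,\,m(\rho)\}\le m(\delta)\le2F_\sigma(\mu_\sigma)\le2K\sigma^a .$$

As soon as $2K\sigma^a<m(\rho)$, it follows that $\delta\le(2K/c)^{1/a}\sigma$. □

As a statement about minimizers of $F_\sigma$, this argument uses only that $f$ is measurable and nonnegative, that it obeys the local bounds in (4), that $A<+\infty$, and that $m(\rho)>0$. Assumptions 3.1-3.3 of [6] imply all of these. Taking $\sigma^2=2t$ therefore recovers the $O(\sqrt t)$ localization in [6, Theorem 4.1].
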